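# ON THE SUFFICIENCY OF THE MAXIMUM PRINCIPLE FOR ALL CONTROL DOMAINS

Claude

*Autonomous unpublished manuscript*

This note takes up a question suggested by Boltyanskiy's paper [1]. There the maximum principle, put forward as a hypothesis in [2], is shown to be necessary for time optimality whatever the control domain $U$ may be. We ask for which systems it is also *sufficient*, again whatever $U$ may be. The classical sufficiency theorems assume that the system is linear ([3]; see [4] for recent work) or that its Hamiltonian is concave in the given coordinates [5–7]. Here we obtain conditions that are necessary as well as sufficient. They concern smooth control-affine systems with independent control fields, and extremals with $H>0$.

Near a point of local controllability, in dimension $n\ge3$, all such extremals are optimal for all $U$ exactly when there are $n$ controls and, in suitable coordinates, $\dot x=c(x)(u+a+\lambda x)$ with $c$ positive and concave (Theorem 3). If we assume $n$ controls and ask only for optimality among neighbouring trajectories, two further families appear, one of which contains the linear systems (Theorems 1 and 2). In the plane we obtain criteria in terms of brackets, and there are additional examples.

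We consider, in an open set $X\subset\mathbb R^n$, $n\ge2$, the system
$$\dot x=f_u(x)=f_0(x)+g_u(x),\qquad g_u=u^1g_1+\dots+u^rg_r. \tag{1}$$
The fields are of class $C^\infty$, and $g_1,\dots,g_r$ are linearly independent at every point. Controls are bounded and measurable, with values in an arbitrary set $U\subset\mathbb R^r$. Put $H(x,\psi,u)=\psi f_u(x)$. A trajectory $x(t)$, $0\le t\le T$, will be called an *extremal* if there is a solution of
$$\dot\psi=-\partial H/\partial x \tag{2}$$
such that almost everywhere
$$H(x(t),\psi(t),u(t))=\max_{u\in U}H(x(t),\psi(t),u)=\text{const}>0. \tag{3}$$
For piecewise smooth controls, constancy follows from the maximum condition, as in Theorem 3 of [1].

A trajectory is *locally optimal* if, for some $\rho>0$, its end points are not joined by any trajectory $z(t)$, $0\le t\le T'$, with $T-\rho<T'<T$ and $|z(t)-x(t)|<\rho$. This concerns the whole trajectory, however long it is. We study two properties of the system.

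**(L)** For every $U$, every extremal is locally optimal.

**(G)** in an open set $O$: for every $U$, every extremal in $O$ joins its end points in the least time among trajectories in $O$.

Clearly (G) implies (L) in $O$. Neither property is affected by affine changes of $u$.

For vector fields $a,b$, we write $a\varphi$ for the derivative of a function along $a$, $[a,b]=ab-ba$ for the bracket, and $\exp(a)$ for the time-one flow. Define the covector $p$ by $pv=\psi g_v$. The maximum condition says that $u(t)$ maximizes $p(t)u$. For constant $v$, equations (1) and (2) give
$$\dot p\,v=\psi[f_u,g_v]. \tag{4}$$
Until Theorem 3 we take $r=n$. Then $f_0=g_W$ for a smooth function $W:X\to\mathbb R^n$.

**Lemma 1.** *Let an extremal have a piecewise smooth control which, on some interval $J$, lies on a smooth hypersurface contained in $U$. Let $u_\varepsilon$ be uniformly bounded admissible controls, equal to $u$ on $J$ and near $T$, which tend to $u$ in $L^1$ as $\varepsilon\to0+$. Suppose that their trajectories from $x(0)$ satisfy*
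$$|x_\varepsilon(T)-x(T)|\le C\varepsilon^2,\qquad \psi(T)(x_\varepsilon(T)-x(T))\ge \varepsilon^2/C.$$
*Then the extremal is not locally optimal.*

Proof. By (3), the tangent plane of the hypersurface at $u(t)$ is $\ker p(t)$. The variational equation carries $\ker\psi(t)$ onto $\ker\psi(T)$. We can therefore deform $u$ inside the hypersurface, on a short part of $J$, with $n-1$ parameters whose first-order effects on the end point form a basis of $\ker\psi(T)$. As the $n$-th parameter take the increment $\tau$ of the final time, extending the control by its final value.

Since $H>0$, the end point map has an invertible differential. The maps built in the same way from $u_\varepsilon$ converge to it in $C^1$. By the inverse function theorem they take the value $x(T)$ at parameters of size $O(\varepsilon^2)$. Applying $\psi(T)$, we obtain
$$0=\psi(T)(x_\varepsilon(T)-x(T))+H\tau+o(\varepsilon^2).$$
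Hence $\tau<0$. ∎

The second lemma concerns systems for which there is a linear form $\ell$ on $\mathbb R^n$, depending on the point, such that
$$[g_v,g_w]=\ell(v)g_w-\ell(w)g_v\qquad\text{for all }v,w\in\mathbb R^n. \tag{5}$$
For $n=2$ such a form always exists. For fixed $p,u,v$ we introduce three functions of the point:
$$P=p(W+u),\qquad \Lambda=g_vP+\ell(v)P,$$
$$Q=g_v\Lambda=p\big(g_vg_vW+\ell(v)g_vW\big)+P\,g_v\ell(v). \tag{6}$$
The function $Q$ is quadratic in $v$. At the point $x(t)$ we have $P=H$ and, by (4) and (5),
$$\dot p\,v=\ell(W+u)\,pv-\Lambda. \tag{7}$$

**Lemma 2.** *Assume (5). Let $x,\psi,u$ satisfy (1) and (2), and let $z(t)=\exp(g_{v(t)})x(t)$, with $v(t)$ Lipschitz, be a trajectory with control $\tilde u(t)\in\mathbb R^n$. Put $y(t,s)=\exp(sg_{v(t)})x(t)$ and $S=pv$. Then almost everywhere*
$$\dot S=\alpha S+\beta\,p(\tilde u-u)+\int_0^1k(t,s)\,Q(y(t,s))\,ds. \tag{8}$$
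*Here $\beta>0$, $k\ge0$, and $k\to1-s$ as $v\to0$. The coefficients are bounded in terms of bounds for $u,v,\dot v$ and a compact set containing the points $y$.*

Proof. Write $\partial_ty=g_\eta(y)$, and let a prime denote $\partial_s$. Equating the mixed derivatives of $y$ and using (5), we find
$$\eta'+\ell(v)\eta=\dot v+\ell(\eta)v.$$
The function $D(s)=p\eta-P(y)$ has $D(0)=0$ and $D(1)=p(\tilde u-u)$. By (7),
$$D'+\ell(v)D=\dot S+S\,\ell(\eta)\Big|_0^s-\int_0^sQ.$$
Multiply by $m(s)=\exp\int_0^s\ell(v)$ and integrate over $[0,1]$. This gives (8), with $\beta=m(1)/\int_0^1m$ and $k=\int_s^1m\big/\int_0^1m$. ∎

**Theorem 1.** *Let $r=n\ge2$. The system has property (L) if and only if (5) holds and, at every point and for every $v$,*
$$g_v\ell(v)\le0,\qquad g_vg_vW+\ell(v)g_vW\in\mathbb Rv. \tag{9}$$

Proof. *Sufficiency.* Let $z$ be a trajectory close to an extremal $x$, with the same initial point. Then Lemma 2 applies with $v(t)$ small, and $P>0$ at all points $y(t,s)$. By (9), $Q\le C|S|$, and by (3), $p(\tilde u-u)\le0$. Thus $\dot S\le C|S|$ and $S(0)=0$, whence $S\le0$. But if $z(t)=x(T)$ for some $t<T$ sufficiently close to $T$, then
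$$S(t)=H\cdot(T-t)+O((T-t)^2)>0, \tag{10}$$
where the remainder depends only on the extremal. So $x$ is locally optimal.

*Necessity of (5).* Write $[g_v,g_w]=g_{B(v,w)}$. It suffices to show that $B(v,w)$ always lies in the span of $v,w$. Indeed, $B(v,\cdot)$ then acts on $\mathbb R^n/\mathbb Rv$ as the scalar $\ell(v)=\operatorname{tr}B(v,\cdot)/(n-1)$, which gives (5).

Suppose this fails at $x_0$; then $n\ge3$. After an affine change of $u$, we may assume that $f_0(x_0)=0$ and that some covector $\psi(0)$ at $x_0$ has $p_1=p_2=0$ and $\psi[g_1,g_2]>0$. Let $(u^3,\dots,u^n)$ be the unit vector along $(p_3,\dots,p_n)$. Determine $u^1,u^2$ from the nondegenerate linear equations
$$\psi[f_u,g_1]=\psi[f_u,g_2]=0.$$
With this control, (1) and (2) have a smooth solution on a short interval, and $p_1=p_2=0$ on it by (4). This solution is an extremal for
$$U=\{(u^3)^2+\dots+(u^n)^2=1,\ |u^1|\le R,\ |u^2|\le R\},\qquad R>1+\max|u(t)|.$$

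On the first four intervals of length $\varepsilon$, add to the control the basis vectors $\delta u=e_1,e_2,-e_1,-e_2$ in turn. Let $g_i^t$ be the pull-back of $g_i$ by the flow of $f_{u(t)}$. The new end point, pulled back by this flow, is
$$x_0+\int_0^{4\varepsilon}\sum_{i=1}^2\delta u^i g_i^t(x_0)\,dt+\varepsilon^2[g_1,g_2](x_0)+O(\varepsilon^3).$$
The integral is $O(\varepsilon^2)$ because $\int\delta u=0$. It is annihilated by $\psi(0)$ because $p_1=p_2=0$. Lemma 1 now contradicts (L).

*Necessity of (9).* We show that $Q\le0$ whenever $pv=0$ and $P>0$. This is enough, since $P$ takes all positive values as $u$ varies. Letting $P\to\infty$ in (6) gives the first part of (9), and letting $P\to0$, for both signs of $p$, gives the second.

Suppose that $pv=0$, $P>0$ and $Q>0$ at $x_0$, for a control value $u_0$. Since $g_v\Lambda=Q$, a small displacement of $x_0$ makes $\Lambda\ne0$. Changing the sign of $v$ if necessary, we have $\Lambda<0$.

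Let $U_0$ be the unit sphere through $u_0$ whose outer normal there is directed along $p$. Take the smooth extremal for $U_0$ with these initial data, on an interval $[0,\delta]$. Let $g_{\bar v(t)}(x(t))$ be the solution of the variational equation with $\bar v(0)=v$, and put $w=\bar v(\delta)$. Then $p(0)v=p(\delta)w=0$. For small $\delta$, we have $Q>0$ along the extremal for the vector $\bar v(t)$, and (7) gives
$$\dot p(t)v>0,\qquad \dot p(t)w>0\qquad(0\le t\le\delta). \tag{11}$$

Let $\Phi_t$ be the flow of $f_{u(t)}$. Apply Lemma 2 to $z(t)=\Phi_t\exp(\varepsilon g_v)x_0$. Here $\tilde u=u$, $S(0)=0$, and the vector of the lemma is $\varepsilon\bar v(t)+O(\varepsilon^2)$. Hence $S(\delta)\ge\varepsilon^2/C$, that is,
$$\exp(-\varepsilon g_w)\,\Phi_\delta\exp(\varepsilon g_v)x_0=x(\delta)+\varepsilon^2\xi+O(\varepsilon^3),\qquad \psi(\delta)\xi>0. \tag{12}$$

We realize the two outer flows in (12) by adding two distant points to the control domain:
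$$U=U_0\cup\{u^-,u^+\},\qquad u^-=u(0)-Rv,\quad u^+=u(\delta)+Rw.$$
Extend $x,\psi$ by the control $u^-$ on $[-\theta,0]$ and by $u^+$ on $[\delta,\delta+\theta]$.

For small $\theta$, depending on $R$, the result is an extremal for $U$. On $[0,\delta]$ this follows from $pv\ge0\ge pw$. At $t=\delta$ we have $pu^-<pu^+$, while $pu^+-\max_{U_0}pu$ vanishes and has right derivative $R\dot pw$. By (4), $\dot pw$ is unchanged at the switch, so this derivative is positive by (11). The argument at $t=0$ is symmetric.

Now make two needle variations: use $u(0)$ on $[-\varepsilon/R,0]$ and $u(\delta)$ on $[\delta,\delta+\varepsilon/R]$. The end point becomes $\exp(\theta f_{u^+})q_R(\varepsilon)$, where
$$q_R(\varepsilon)=\exp\!\big(-\tfrac\varepsilon Rf_{u^+}\big)\exp\!\big(\tfrac\varepsilon Rf_{u(\delta)}\big)\,\Phi_\delta\,\exp\!\big(\tfrac\varepsilon Rf_{u(0)}\big)\exp\!\big(-\tfrac\varepsilon Rf_{u^-}\big)x_0.$$
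This expression is smooth in $(\varepsilon,1/R)$ near $(0,0)$ and reduces to (12) at $1/R=0$. Moreover, $q_R'(0)=0$ for every $R$, by the choice of $w$. For a large fixed $R$ we therefore have $\psi(\delta)q_R''(0)>0$, and Lemma 1 contradicts (L). ∎

In [5–7] the coordinates in which concavity holds are part of the hypothesis. For $n\ge3$, condition (5) produces such coordinates. Let $\omega^i$ be the coframe dual to the $g_i$, and put $\hat\ell=\sum\ell(e_i)\omega^i$. Then (5) reads $d\omega^i=-\hat\ell\wedge\omega^i$. Differentiation gives $d\hat\ell\wedge\omega^i=0$ for all $i$, and so $d\hat\ell=0$. Locally, $\hat\ell=d\log c$ with $c>0$. The forms $c\,\omega^i$ are closed, and we take them as $dx^i$. The system and conditions (9) become
$$\dot x=c(x)(W(x)+u),\qquad c_{vv}\le0,\qquad (c^2W_v)_v\in\mathbb Rv, \tag{13}$$
where subscripts denote ordinary directional derivatives. These conditions can be solved explicitly.

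**Theorem 2.** *Let $r=n\ge3$. The system has property (L) if and only if, near each point of some open dense subset of $X$, it takes one of the following forms in suitable coordinates.*

*I.* $\ \dot x=a+Ax+(b\cdot x)x+c(x)u$, *where $c>0$ is affine.*

*II.* $\ \dot x=c(x)(u+a+\lambda x)$, *where $c>0$ is concave.*

*III.* $\ \dot x=l_0\,\gamma(\sigma)\big(u+a+\lambda x+\varphi(\sigma)(e+\mu x)\big)$, *where $l_0>0$ and $l_1$ are affine functions, $\sigma=l_1/l_0$, the function $\gamma>0$ is concave, and $\varphi'=\gamma^{-2}$.*

*The matrix $A$, the vectors $a,b,e$ and the numbers $\lambda,\mu$ are constant.*

Proof. With $F=cW$ we have $(c^2W_v)_v=cF_{vv}-c_{vv}F$. Forms I and II thus satisfy (13). So does III, because $c_{vv}=l_0\gamma''\sigma_v^2$ and $l_0^2\sigma_v$ is constant on lines parallel to $v$. Conditions (5) and (9) extend from a dense set by continuity. This proves sufficiency.

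Conversely, assume (13). Near each point of an open dense set, the Hessian $c_{xx}$ has constant rank, and $W_x$ is either everywhere or nowhere a scalar matrix. If $W_x=\lambda(x)I$, equality of mixed derivatives makes $\lambda$ constant, which gives II. If $c_{xx}=0$, then $F_{vv}\in\mathbb Rv$, so that $F_{ij}=b_ie_j+b_je_i$. Symmetry of the third derivatives makes $b$ constant, which gives I.

There remains the case where $c_{xx}\ne0$ and $W_x$ is nowhere scalar. Modulo the span of $v,w$, polarization gives $F_{vv}\equiv c_{vv}W$ and $F_{vw}\equiv c_{vw}W$. Cross differentiation yields
$$c_{vv}W_w\equiv c_{vw}W_v.$$
Hence $w$ is an eigenvector of $W_x$ whenever there are two vectors $v$, independent modulo $w$, with $c_{vw}=0\ne c_{vv}$. Since $n\ge3$ and $c_{xx}$ is semidefinite, this holds for all nonzero $w\in\ker c_{xx}$. If the rank were at least two, it would hold for every $w\ne0$, and $W_x$ would be scalar. So the rank is one, and $W_x$ is scalar on the kernel.

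Now $dc$ depends on a single function $\sigma$, with $d\sigma\neq0$. By symmetry of $c_{xx}$, the direction of $d\sigma$ depends only on $\sigma$. The level sets of $\sigma$ are therefore pieces of hyperplanes, of dimension at least two, and on them
$$W=a(\sigma)+\lambda(\sigma)x.$$
The vector $N=a'+\lambda'x$ is nonzero because $W_x$ is not scalar. Condition (13) becomes
$$(c^2\sigma_v)_v\,N+c^2\sigma_v^2\,(a''+\lambda''x)\in\mathbb Rv. \tag{14}$$
Varying $v$, we see that $a''+\lambda''x$ is proportional to $N$. If $(a',\lambda')$ and $(a'',\lambda'')$ were independent, $(-x,1)$ would lie in their span, and a whole level set would be confined to a line. Hence $(a,\lambda)=(a_0,\lambda_0)+\varphi\cdot(e,\mu)$, with $d\varphi\ne0$.

Taking $\varphi$ as the parameter in (14), we get $(c^2\varphi_v)_v=0$ for all $v$. The coefficients of the form $\vartheta=c^2d\varphi$ thus have a skew-symmetric, and hence constant, Jacobian matrix. Put the origin at the point considered, and let $l_1$ be the linear function with $dl_1=\vartheta(0)$. Since $\vartheta\wedge d\vartheta=0$, we have $d\vartheta=2\,dl_0\wedge dl_1$ for an affine function $l_0$ with $l_0(0)=1$. Consequently
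$$c^2d\varphi=l_0\,dl_1-l_1\,dl_0=l_0^2\,d(l_1/l_0).$$
So $\varphi$ is a function of $l_1/l_0$, and $c=l_0/\sqrt{\varphi'}$. This is III; the concavity of $\gamma$ follows from that of $c$. ∎

Since $U$ may lie in a subspace, form I covers linear systems with any number of controls. It also contains systems of Riccati type. A simple example of III is $\dot x=e\sin x^1+u\cos x^1$ in the strip $|x^1|<\pi/2$.

We turn to property (G) and allow any $r\le n$. Call the system *locally controllable at* $\bar x$ if two conditions hold. First, $f_0,g_1,\dots,g_r$ and their iterated brackets span $\mathbb R^n$ at $\bar x$. Second, there is a closed ball $U_1$ such that, for every $\varepsilon>0$, any two points close enough to $\bar x$ can be joined in time less than $\varepsilon$ with controls in $U_1$. This always holds when $r=n$. It also holds for controllable linear systems at an equilibrium, and for bracket-generating systems with $f_0=0$.

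**Theorem 3.** *Let the system (1), with $r\le n$ and $n\ge2$, be locally controllable at $\bar x$. It has property (G) in some neighbourhood of $\bar x$ if and only if $r=n$ and, near $\bar x$, condition (5) holds together with*
$$g_v\ell(v)\le0,\qquad g_vW\in\mathbb Rv\qquad\text{for all }v. \tag{15}$$
*For $n\ge3$ this means that, in suitable coordinates near $\bar x$,*
$$\dot x=c(x)(u+a+\lambda x),\qquad c>0\ \text{concave}. \tag{16}$$
*The system (16) has property (G) in every convex open set on which $c$ is positive and concave.*

Proof. *Sufficiency.* The curves $\exp(sg_v)x$ are the geodesics of the connection in which the $g_i$ are parallel. By Whitehead's theorem [8], $\bar x$ has arbitrarily small neighbourhoods $O$ in which any two points are joined by such an arc, with $v$ depending smoothly on the points and vanishing when they coincide. For (16) these arcs are segments, so any convex set will serve as $O$.

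Suppose that a trajectory $z$ in $O$ joins the ends of an extremal $x$ in time $T'<T$. Let it then rest at $x(T)$, using the auxiliary control $\tilde u=-W(z)$. By (15), $g_vP=O(|S|)$, so $P=H+O(|S|)$ on the whole arc $y(t,\cdot)$. Also (15) implies (9), and hence $Q\le C|S|$. Before $T'$ we have $p(\tilde u-u)\le0$, and afterwards $p(\tilde u-u)=-P(z)\le C|S|$. Lemma 2 gives $S\le0$ on $[0,T]$, contrary to (10).

*Necessity.* Let (G) hold in a neighbourhood $O$ of $\bar x$. We proceed in three steps.

1°. *Near $\bar x$, the field $f_0$ lies in the span of the $g_i$.* Take $U=U_1$. Choose $\varepsilon>0$ and a neighbourhood $O'$ of $\bar x$ in which the brackets span $\mathbb R^n$, any two points can be joined in time less than $\varepsilon$, and from which trajectories stay in a compact part of $O$ for time $2\varepsilon$.

Suppose that, at some $x_0\in O'$, $f_u(x_0)\ne0$ for all $u\in U$. By convexity, some linear function $L$ has $Lf_u\ge1$ near $x_0$ for all $u\in U$. Thus, for a small $\theta<\varepsilon$, every trajectory from $x_0$ satisfies $x(\theta)\in O'$ and $L(x(\theta)-x_0)\ge\theta$.

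For $y\in O'$ with $L(y-x_0)<\theta$, let $\tau(y)$ be the least time $T\ge\theta$ at which $y$ can be reached from $x_0$. The trajectories from $x_0$ on $[0,2\varepsilon]$ form a compact set under uniform convergence (Filippov's theorem, see [9]). Hence $\tau$ is attained and lower semicontinuous, and $\theta<\tau<2\varepsilon$.

Under the bracket condition, the points reachable within any positive time form a set with interior (Krener's theorem, see [9]). So there is a closed ball of points $y$ as above, all reachable in time less than $\theta$. Let $y_0$ be its centre. For large $M$, the function $\tau(y)+M|y-y_0|^2$ has its minimum over the ball at an interior point.

The corresponding trajectory locally minimizes $T+M|x(T)-y_0|^2$, with both the end point and the final time free. The maximum principle for this problem [10, Ch. 8] gives (2) and (3) with $H=1$. We have obtained an extremal of duration greater than $\theta$ whose ends can be joined in time less than $\theta$, contrary to (G).

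Thus $f_0=g_W$ in $O'$ for a smooth $W:O'\to\mathbb R^r$. It follows that $g_1,\dots,g_r$ alone are bracket-generating there.

2°. *We have $r=n$.* Otherwise the skew form $\Omega(v,w)=\psi[g_v,g_w]$ does not vanish identically on the manifold $Z=\{(x,\psi):x\in O',\ p=0\}$. Choose $(x_0,\chi)\in Z$ where its rank is greatest. Shift $u$ so that $W(x_0)=0$, and let $U$ be the closed unit ball.

Near $(x_0,\chi)$, take a smooth matrix function $\Pi(x,\psi)$ which on $Z$ is the orthogonal projection onto $\ker\Omega$. We identify $p$ with a vector. By (4), $\dot pv=\Omega(W+u,v)-p\,g_vW$, and therefore
$$\frac d{dt}(\Pi p)=O(|p|). \tag{17}$$

Let $q$ be a unit vector with $\Pi(x_0,\chi)q=0$. Solve (1) and (2) with $u=p/|p|$, starting at $x_0$ with covectors $\psi_j(0)\to\chi$ for which $p_j(0)=q/j$. Here $H=pW+|p|=1/j$, so $2/(3j)\le|p_j|\le2/j$ as long as $|W|\le1/2$. These extremals thus exist on a common interval $[0,\delta]$. By (17), $|\Pi u_j|\le C\delta+o(1)$, where $C$ is independent of $j$ and of small $\delta$.

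Along a subsequence, $u_j$ converges weakly to a control $\bar u$, and $(x_j,\psi_j)$ converges uniformly to a solution of (1) and (2) lying in $Z$. For this solution $\dot p=0$, so $W+\bar u\in\ker\Omega$. Hence
$$|W+\bar u|=|\Pi(W+\bar u)|\le C'\delta.$$
For small $\delta$, the limit curve can be traversed in time $\delta/2$, using the admissible control $2(W+\bar u)-W$. Near its end point all velocities $g_w$ with $|w|\le1/2$ are available. By the Chow–Rashevskii theorem (see [9]), $x_j(\delta)$ can be reached from there in a time tending to zero. So $x_j$ is not optimal for large $j$, contrary to (G).

3°. *Conditions (5) and (15) hold.* By Theorem 1, only $g_vW\in\mathbb Rv$ remains to be proved. Suppose that it fails at some point. Choose coordinates with origin there in which $g_v$ is a constant vector $e$, and shift $u$ so that $f_0(x)=Ax+O(|x|^2)$. Then $Ae\notin\mathbb Re$.

The control $v$ has the trajectory $x(t)=te+\frac12t^2Ae+O(t^3)$. From $x(\delta)$, the control $-v$ leads in time $2\delta$ to $x(-\delta)+O(\delta^3)$. Since $r=n$, the inverse function theorem gives a constant control $w=-v+O(\delta^2)$ which leads exactly to $x(-\delta)$.

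Take $U=\{v,w\}$. Follow $x(t)$ for $-2\delta\le t\le\delta$, and then the returning arc. At the switch choose $\psi$, bounded as $\delta\to0$, with $p(v-w)=0$ and $\psi Ae=1$. Then $\psi e=O(\delta^2)$, so $H=\delta+O(\delta^2)>0$. By (4), $\dot p(v-w)=-2+O(\delta)$ on both arcs, so the maximum condition holds. This extremal has already passed through its final point at time $-\delta$, contrary to (G).

Finally, for $n\ge3$, condition (15) says in the coordinates (13) that $c$ is concave and $W_x$ is scalar. This is (16). ∎

In particular, a linear system $\dot x=Ax+u$ has property (G) only when $A$ is scalar. There is no conflict with the classical sufficiency theorem, in which the state can be held at the target.

The restriction $n\ge3$ in (16) is essential. Consider the planar system
$$\dot x=e^{xy-y^2}u^1,\qquad \dot y=e^{-xy-x^2}u^2.$$
Here $W=0$, $\hat\ell=-(2x+y)\,dx+(x-2y)\,dy$, and $g_v\ell(v)=-2|v|^2$ at the origin. So (G) holds near the origin. Since $d\hat\ell\neq0$, no coordinates bring the system to the form (16).

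The necessity proofs use only compact domains $U$. Apart from step 1°, the extremals constructed have piecewise smooth controls. Theorems 1 and 2, and Theorem 3 for $r=n$, therefore also hold in the class of piecewise continuous controls of [1]. We have not classified the systems with property (L) when $r<n$.

Several ingredients come from earlier work. Lemma 2 is an invariant form of the supporting hyperplane argument of [5–7]. The four-step variation is the usual one behind Goh's condition [11], and second variations of switching times are treated in [12]. The algebraic step in the proof of (5) is Milnor's [13], and the passage to the coordinates (13) is classical in the theory of semi-symmetric connections. Touching a value function from below to obtain a normal extremal, as in 1°, is a device used in [14]. Step 2° is modelled on the known loss of optimality of short sub-Riemannian geodesics [15]. For $\dot x=c(x)u$, with $c$ the distance to the boundary of a convex domain and $U$ the unit ball of a norm, convexity of the attainable sets is proved in [16, 17].
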